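# PairShift: Learning Cyclic Causal Models with Gaussian Noise from Randomized Shifts, without Complete Cases

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for causal discovery with data *missing not at random* usually rest on complete cases, which can be exponentially rare in the number $K$ of variables. We show that the type of experiment decides whether one can do without them. We study contractive cyclic models with additive, possibly correlated Gaussian noise. The missingness mechanism is unknown and may contain self-censoring and colluders, but it must be the same in all experiments.

For well-conditioned linear models, one experiment with recorded Gaussian shifts of all variables suffices, provided each *pair* of variables is observed with probability bounded below. Our polynomial-time estimator, PairShift, has Frobenius error $O(K/\sqrt n)$ from $n\gtrsim K^2$ samples, which is the minimax rate for complete data. For nonlinear models, the same experiment identifies the structural equations, the noise covariance and the whole missingness mechanism, provided the pairwise observation probabilities are positive and decay more slowly than any Gaussian tail.

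In contrast, hard interventions that set a bounded number of variables to bounded values can need $e^{\Omega(K)}$ samples to detect an edge of inverse-polynomial strength. This holds for linear acyclic models with a nonparametric mechanism that has no self-censoring and no colluders. Shifting two variables at a time detects the same edge with polynomially many samples.

## 1 Introduction

Perturbation experiments are a main source of evidence about causal networks, particularly in cell biology. These networks contain feedback loops, and their measurements are incomplete. Whether an entry is recorded often depends on unrecorded values, including its own. Such data are missing not at random (MNAR).

With complete data, linear cyclic models can be learned from hard interventions (Hyttinen et al., 2012; Hütter & Rigollet, 2020) or from shifts (Rothenhäusler et al., 2015). Likelihood methods extend both settings to nonlinear models (Sethuraman et al., 2023; Turkoglu et al., 2026). Interventions have also been used to learn acyclic structure when entire records are lost to selection (Luo et al., 2026; Hou et al., 2026).

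Two approaches to MNAR data are relevant here. The *graphical* approach restricts the missingness mechanism (Mohan et al., 2013). Nabi et al. (2020) proved that a missing data DAG identifies the full law exactly when it has no self-censoring and no colluders. The *shadow variable* approach instead uses a variable that is independent of the missingness indicators given the incomplete variables (Brown, 1990; Tang et al., 2003; D'Haultfœuille, 2010; Mohan et al., 2018; W. Li et al., 2023; Y. Li et al., 2023). In both approaches, the general identification formulas start from the law of the complete cases.

Finite-sample theory is more limited. Bhattacharyya et al. (2025) learn a Gaussian from pairwise observations when the mechanism is known and each entry censors only itself. Under unknown MNAR contamination and without an instrument, even a univariate Gaussian mean is estimable only at a logarithmic rate (Ma et al., 2024).

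The closest work is MissNODAG (Sethuraman, Nabi & Fekri, 2026), which treats cycles, hard interventions and MNAR data together. Its guarantee concerns exact maximization of a population score, excludes self-censoring and colluders, and uses the complete-case formula. Its simulations, however, reach 30 or more variables with 30% of entries missing. If those entries were lost independently, only about two records in 100,000 would be complete at $K=30$. This raises the question of what can be learned, and at what cost, when the sample has no complete case.

**Contributions.** We answer this question for contractive models with Gaussian noise and a mechanism that is invariant across experiments.

- One randomized shift experiment identifies a nonlinear cyclic model and its missingness mechanism, under a positivity and tail condition on pairs (Theorem 2). No three variables ever need to be seen together.
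- For well-conditioned linear models in which each pair is seen with constant probability, an arbitrary unknown mechanism costs only a constant factor in sample size (Theorem 3). The graph may be dense and confounded, and the algorithm uses only least squares.
- Hard interventions of bounded size and magnitude can need exponentially many samples, even with no self-censoring and no colluders (Theorem 6). Shifts of two variables need polynomially many on the same models (Corollary 4). The lower bound uses nonparametric propensities and does not cover the logistic submodel fitted by MissNODAG.

Section 2 defines the model. Section 3 gives the results for shifts, Section 4 gives the lower bound, and Section 5 discusses limitations. The proofs are in Appendix B.

## 2 Problem Setup

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\mathbf e_j$ for the coordinate vectors. Appendix A lists the main symbols.

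**Structural Causal Model.** Let $K\ge2$ and let $X\in\mathbb R^K$ solve

$$X=F(X)+\epsilon,\qquad \epsilon\sim\mathcal N(0,\Gamma),\quad \Gamma\succ0. \tag{1}$$

The map $F=(f_1,\dots,f_K)$ is $L$-Lipschitz for some $L\in(0,1)$, and $f_k$ does not depend on $x_k$. The graph has an edge $X_j\to X_k$ when $f_k$ depends on $x_j$. Off-diagonal entries of $\Gamma$ represent hidden confounding. By the contraction principle, the reverse map $G=(\mathrm{id}-F)^{-1}$ exists and satisfies

$$\frac{|u-u'|}{1+L}\le |G(u)-G(u')|\le\frac{|u-u'|}{1-L}. \tag{2}$$

A *hard intervention* replaces the equations of some variables by known constants. A *shift* by a known vector $z$ replaces $\epsilon$ by $z+\epsilon$, so that $X=G(z+\epsilon)$. In the *randomized shift experiment*, each unit receives its own recorded shift $Z\sim\mathcal N(0,I)$, independent of $\epsilon$.

**Missing Data Model.** Let $R_k=1$ if $X_k$ is observed and $R_k=0$ otherwise. Let $Y$ be $X$ with its missing entries replaced by "?". For each unit we see $(R,Y)$ and the intervention it received.

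**Assumption 1 (Invariance).** *Given $X=x$ and the intervention, $R$ has a law $\pi(\cdot\mid x)$ that does not depend on the intervention.*

This assumption is in force throughout. MissNODAG makes it too. We impose no graph on $\pi$. In particular, we allow self-censoring, $X_k\to R_k$, and colluders, $X_j\to R_k\leftarrow R_j$. For all $j,l$, including $j=l$, put

$$\pi_{jl}(x)=\Pr(R_j=R_l=1\mid X=x).$$

## 3 The PairShift Framework

### 3.1 Identification

**Theorem 2.** *Consider the models (1) whose mechanisms satisfy, for all $j,l$,*

$$\pi_{jl}(x)>0\ \text{ for all }x,\qquad \log\pi_{jl}(x)=o(|x|^2)\ \text{ as }|x|\to\infty. \tag{3}$$

*If two such models give the same law of $(Z,R,Y)$ in the randomized shift experiment, then they have the same $F$, the same $\Gamma$, and the same $\pi(\cdot\mid x)$ for almost every $x$.*

The graph is therefore identified exactly, without faithfulness. Every logistic DAG mechanism satisfies (3), with or without self-censoring and colluders, because its complete-case probability is at least $e^{-C(1+|x|)}$. Condition (3) also admits mechanisms that never reveal more than two entries.

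Pairs are necessary for this conclusion. Suppose $R$ is independent of $X$ and never reveals $X_j$ and $X_l$ together. When $F=0$, the data then do not depend on $\Gamma_{jl}$.

The proof reads $\Gamma$ from the tails and then deconvolves. Identification from tails has a long history (Chamberlain, 1986; Miao et al., 2016; Morikawa et al., 2026). Here it must work through an unknown nonlinear map that is seen two coordinates at a time.

### 3.2 The Overall Procedure

Now let $F(x)=Bx$. Define

$$A=(I-B)^{-1},\qquad \Lambda=A(I+\Gamma),\qquad \eta=\Lambda Z-X=A(\Gamma Z-\epsilon).$$

The jointly Gaussian vectors $\eta$ and $X=A(Z+\epsilon)$ are uncorrelated. With Assumption 1, this gives

$$\eta\ \text{ is independent of }\ (X,R). \tag{4}$$

Thus $\Lambda Z$ is an always available proxy for $X$, and selection does not affect its error. This is the shadow variable idea, and each coordinate of $\Lambda Z$ is a representer in the sense of W. Li et al. (2023). The difficulty is to find $\Lambda$ when $Z$ cannot be regressed on $X$.

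Let $\lambda_j\in\mathbb R^K$ be the $j$-th row of $\Lambda$, and let $\mathbb E_{jl}$ denote expectation given $R_j=R_l=1$. The following affine functions of $\lambda\in\mathbb R^K$ involve only observed data:

$$a_{jl}(\lambda)=\mathbb E_{jl}[(\lambda^\top Z-X_j)X_l],\qquad g_{jl}(\lambda)=\mathbb E_{jl}[(\lambda^\top Z-X_j)Z],\qquad N_{jl}=g_{jl}-g_{jj}.$$

Put $M_{jl}=\mathbb E_{jl}[XX^\top]$, $\Psi=\operatorname{Cov}(\Lambda^{-1}\eta)$ and $v=\Lambda^{-\top}(\lambda-\lambda_j)$. Since $\lambda^\top Z-X_j=v^\top X+\lambda^\top\Lambda^{-1}\eta$, property (4) yields

$$a_{jl}(\lambda)=(M_{jl}v)_l,\qquad g_{jl}(\lambda)=\Lambda^{-1}M_{jl}v+\Psi\lambda. \tag{5}$$

So every $a_{jl}$ and $N_{jl}$ vanishes at $\lambda_j$. Each equation comes from a different selected subsample, and it is not obvious that together they determine $\lambda_j$. They do, because (5) implies

$$a_{jl}(\lambda)-\lambda_l^\top N_{jl}(\lambda)=(M_{jj}v)_l. \tag{6}$$

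The selection on $R_l$ has cancelled, much as in augmented weighting (Robins et al., 1994). As $l$ varies, the right side runs over the coordinates of $M_{jj}v$. The matrix $M_{jj}$ is positive definite for any mechanism that sometimes reveals $X_j$.

The combination in (6) uses the unknown rows $\lambda_l$. PairShift therefore starts with all the equations and moves weight toward (6) as its estimates improve.

**Algorithm 1 (PairShift).**

1. Compute $\hat a_{jl},\hat g_{jl},\hat N_{jl}$ by replacing $\mathbb E_{jl}$ with the average over records having $R_j=R_l=1$. Set $\theta_l^{0}=0$ for all $l$, and set $T=\lceil\frac12\log_2K\rceil$.
2. For $i=0,\dots,T$ and each $j$, let $\theta_j^{i+1}$ minimize
$$Q_j^i(\lambda)=\sum_l\big(\hat a_{jl}(\lambda)-(\theta_l^{i})^\top\hat N_{jl}(\lambda)\big)^2+4^{-i}\sum_l|\hat N_{jl}(\lambda)|^2.$$
3. Let $\hat\Lambda$ have rows $\hat\lambda_j=\theta_j^{T+1}$, and let $\hat A$ have rows $\hat\lambda_j-\hat g_{jj}(\hat\lambda_j)$.
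4. Return $\hat B=I-\hat A^{-1}$ and $\hat\Gamma=\hat A^{-1}\hat\Lambda-I$.

The algorithm solves $O(K\log K)$ least squares problems, so it runs in time polynomial in $K$ and $n$. It has no tuning parameter, imputes nothing, and does not estimate $\pi$.

### 3.3 Finite-Sample Guarantees

Fix $b\ge1$ and $\kappa>0$, and assume $b^{-1}I\preceq\Gamma\preceq bI$. In this subsection and its proofs, the positive constants $c,C$ depend only on $L,b,\kappa$.

**Theorem 3.** *Let $F(x)=Bx$, and suppose that $\Pr(R_j=R_l=1)\ge\kappa$ for all $j,l$ in the randomized shift experiment. If $t\ge K$ and $n\ge CKt$, then with probability at least $1-e^{-t}$,*

$$\|\hat B-B\|_F+\|\hat\Gamma-\Gamma\|_F\le C\sqrt{Kt/n}.$$

*Conversely, let $n\ge CK^2$. Even with complete data from this experiment, every estimator of $B$ has Frobenius error at least $cK/\sqrt n$, with probability at least $1/8$, on some model in the class.*

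Taking $t=K$ matches the two bounds. If all nonzero weights have magnitude at least $\beta$, thresholding $\hat B$ recovers the graph from $CK^2/\beta^2$ samples. The theorem needs no pointwise positivity, so it also covers sharp detection limits.

Polynomial sample size does not require shifting all variables at once.

**Corollary 4.** *Let $F(x)=Bx$, and suppose that $\Pr(R_j=R_l=1)\ge\kappa$ for all $j,l$ in the unperturbed system. For each $\alpha\in(0,1)$ there are $O(K^2)$ fixed shifts, each of norm at most $2$ and supported on at most two variables, from which $B$ can be estimated to Frobenius error $\alpha$. The estimator uses $\operatorname{poly}(K/\alpha)$ samples and time and succeeds with probability $0.99$.*

For nonlinear models we obtain polynomial dependence on $K$ at each fixed accuracy, under stronger assumptions.

**Proposition 5.** *Suppose that $\Gamma$ is known, that $\max_k|f_k(0)|\le b$, and that $\pi_{jj}(x)\ge\kappa$ for all $j,x$. Let $U\sim\mathcal N(0,I+\Gamma)$ and $\alpha\in(0,1)$. With $(2K)^{C/\alpha^2}$ time and samples from the randomized shift experiment, one can compute polynomials $\hat G_j$ such that, with probability $0.99$,*

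$$\max_j\|\hat G_j(U)-G_j(U)\|_{L^2}\le\alpha.$$

*Suppose also that each variable has at most $D$ parents, and that in this experiment $f_k(X)$ is at $L^2$ distance at least $\beta$ from every $1$-Lipschitz function of at most $D$ coordinates that omit a parent of $X_k$. If $\alpha<\beta/(2+2\sqrt D)$, these polynomials determine the graph.*

## 4 Limits of Hard Interventions

Hard interventions are often regarded as more informative than shifts. With MNAR data the opposite can hold, by an exponential margin.

**Theorem 6.** *For every $s\ge1$ there are $c,C>0$ with the following property. For all integers $m\ge C$ and $K\ge Cm$, there are two linear acyclic models $\mathcal M_0,\mathcal M_1$, with $\Gamma=I$ and $\|B\|\le1/2$, such that:*

1. *Their matrices differ only in the weight of $X_1\to X_2$, which is $0$ in $\mathcal M_0$ and $m^{-C}$ in $\mathcal M_1$.*
2. *In $\mathcal M_1$, the indicators are independent fair coins, independent of $X$.*
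3. *In $\mathcal M_0$, the indicators are independent given $X$. Each $\Pr(R_k=1\mid X)$ lies in $[1/4,3/4]$ and does not depend on $X_k$.*
4. *Under every hard intervention on at most $s$ variables with values in $[-m,m]$, including the empty intervention, the two laws of $(R,Y)$ are within $e^{-cm}$ in total variation.*

Both models belong to one missing data graph with no self-censoring and no colluders. The criterion of Nabi et al. (2020) therefore separates them in the population.

Yet any adaptive sequence of $n$ such experiments gives transcripts within $ne^{-cm}$ in total variation, by coupling one record at a time. Taking $m=\lfloor K/C\rfloor$ shows that detecting the edge needs $e^{\Omega(K)}$ samples. Taking $m$ of order $\log n$ shows that the worst-case estimation error is at least a negative power of $\log n$, as long as $K$ exceeds a constant multiple of $\log n$. The case $s=1$ is the single-variable design used by MissNODAG.

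The same two models satisfy the hypotheses of Theorem 3 and Corollary 4 with $\kappa=1/16$. Shifts distinguish them with $\operatorname{poly}(K)$ samples.

Unrestricted propensities are a known source of dimensional obstructions (Robins & Ritov, 1997). The additional difficulty here is that one mechanism must imitate an edge in all experiments at once, although the learner knows the intervened values. A hard intervention breaks the dependence between a variable and its parents. Our mechanism detects this among the missing entries and moves its selection bias to a variable that was left alone.

## 5 Discussion

For well-conditioned linear Gaussian models with invariant missingness, recorded shifts and pairwise observations give the complete-data rate. The graphical identifiability condition, combined with hard interventions of bounded size and magnitude, does not even guarantee polynomial sample size. The choice of experiment can therefore matter more than the missingness graph.

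These results have three main limitations. First, the positive results need Gaussian noise and exactly recorded shifts that affect missingness only through $X$. Second, the optimal rate is proved only for linear models. The nonlinear estimator needs $\Gamma$, and the tail argument that identifies $\Gamma$ gives no rate. Third, the lower bound uses an inverse-polynomial edge, a variable with many parents, and propensities that are not logistic.

Natural next questions are: (1) whether hard interventions allow polynomial sample size for dense logistic mechanisms with edges among the indicators; (2) whether Theorem 3 extends to non-Gaussian noise; and (3) how many variables a hard intervention must target to escape Theorem 6.

## References

- A. Bhattacharyya, C. Daskalakis, T. Gouleakis, Y. Wang (2025). Learning high-dimensional Gaussians from censored data. arXiv:2504.19446.
- C. H. Brown (1990). Protecting against nonrandomly missing data in longitudinal studies. *Biometrics* 46.
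- G. Chamberlain (1986). Asymptotic efficiency in semi-parametric models with censoring. *J. Econometrics* 32.
- X. D'Haultfœuille (2010). A new instrumental method for dealing with endogenous selection. *J. Econometrics* 154.
- X. Hou, K. Park, H. Li (2026). Statistical inference for causal discovery under selection and latent variables via single-target interventions. arXiv:2609.28856.
- J.-C. Hütter, P. Rigollet (2020). Estimation rates for sparse linear cyclic causal models. *UAI*.
- A. Hyttinen, F. Eberhardt, P. Hoyer (2012). Learning linear cyclic causal models with latent variables. *JMLR* 13.
- W. Li, W. Miao, E. Tchetgen Tchetgen (2023). Nonparametric inference about mean functionals of nonignorable nonresponse data without identifying the joint distribution. *JRSS B* 85.
- Y. Li, W. Miao, I. Shpitser, E. Tchetgen Tchetgen (2023). A self-censoring model for multivariate nonignorable nonmonotone missing data. *Biometrics* 79.
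- G. Luo, L. Li, G. Chen, H. Dai, K. Zhang (2026). Characterization and learning of causal graphs with latent confounders and post-treatment selection from interventional data. *ICLR*.
- T. Ma, K. Verchand, T. Berrett, T. Wang, R. Samworth (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.
- W. Miao, P. Ding, Z. Geng (2016). Identifiability of normal and normal mixture models with nonignorable missing data. *JASA* 111.
- K. Mohan, J. Pearl, J. Tian (2013). Graphical models for inference with missing data. *NeurIPS*.
- K. Mohan, F. Thoemmes, J. Pearl (2018). Estimation with incomplete data: the linear case. *IJCAI*.
- K. Morikawa, Y. Kano, S. Sugasawa (2026). On ignorability beyond missing at random: completion-invariant missingness for nonmonotone missing data. arXiv:2611.16278.
- R. Nabi, R. Bhattacharya, I. Shpitser (2020). Full law identification in graphical models of missing data: completeness results. *ICML*.
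- J. Robins, Y. Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16.
- J. Robins, A. Rotnitzky, L. P. Zhao (1994). Estimation of regression coefficients when some regressors are not always observed. *JASA* 89.
- D. Rothenhäusler, C. Heinze, J. Peters, N. Meinshausen (2015). backShift: learning causal cyclic graphs from unknown shift interventions. *NeurIPS*.
- M. G. Sethuraman et al. (2023). NODAGS-Flow: nonlinear cyclic causal structure learning. *AISTATS*.
- M. G. Sethuraman, R. Nabi, F. Fekri (2026). MissNODAG: differentiable learning of cyclic causal graphs from incomplete data. *TMLR*. arXiv:2410.18918.
- L. Stefanski (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18.
- G. Tang, R. Little, T. Raghunathan (2003). Analysis of multivariate missing data with nonignorable nonresponse. *Biometrika* 90.
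- A. Turkoglu, M. G. Sethuraman, F. Fekri (2026). SCOUT: cyclic causal discovery under soft interventions with unknown targets. arXiv:2605.16620.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.

# Appendix

Appendix A collects notation. Appendix B proves the results in the order in which they were stated.

## A Glossary

| Symbol | Meaning |
|---|---|
| $F,\ G$ | Structural map and reverse map |
| $B,\ A$ | Linear weights and $(I-B)^{-1}$ |
| $\Gamma,\ Z$ | Noise covariance and recorded shift |
| $\pi,\ \pi_{jl}$ | Missingness mechanism and probability of observing a pair |
| $\Lambda,\ \lambda_j,\ \eta$ | Proxy matrix, its rows, and the proxy error |
| $\mathbb E_{jl},\ \hat{\mathbb E}_{jl}$ | Population and sample means given $R_j=R_l=1$ |
| $\mathbb E_z$ | Expectation under the shift $z$ |

## B Theory

### B.1 Proof of Theorem 2

Let $(F,\Gamma,\pi)$ and $(F',\Gamma',\pi')$ be the two models. If $\phi(R,Y)$ grows at most exponentially, then $z\mapsto\mathbb E_z\phi$ is a Gaussian convolution and is continuous. It agrees in the two models for almost every $z$, hence for every $z$.

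*Step 1: rescaling.* The maps $G_t(u)=G(tu)/t$ satisfy (2), and $G_t(0)\to0$. By the Arzelà–Ascoli theorem, there is a sequence $t\to\infty$ along which $G_t\to H$ and $G'_t\to H'$ locally uniformly. Both limits satisfy (2) and vanish at $0$.

Let $\theta\in\mathbb R^K$ be supported on $\{j,l\}$, and put $q(v)=v^\top\Gamma^{-1}v/2$. The quantity $R_jR_le^{t\theta^\top X}$ is observable. For a constant $c_\Gamma>0$,

$$\mathbb E_{tz}\big[R_jR_le^{t\theta^\top X}\big]=c_\Gamma t^K\int\pi_{jl}(G(tu))\,e^{t^2[\theta^\top G_t(u)-q(u-z)]}\,du.$$

We claim that $t^{-2}$ times its logarithm converges, along the sequence, to

$$J(\theta,z)=\max_u\{\theta^\top H(u)-q(u-z)\}.$$

For the upper bound, use $\pi_{jl}\le1$ and local uniform convergence. The integral outside a large ball is negligible, because the bracket is at most $C-c|u|^2$ uniformly in $t\ge1$.

For the lower bound, integrate over a small closed ball that avoids $0$ and on which the limiting bracket is close to its maximum. On this ball, $|G(tu)|$ lies between two positive multiples of $t$ for large $t$. Condition (3) then gives $\log\pi_{jl}(G(tu))=o(t^2)$ uniformly. This proves the claim, so the two models have the same function $J$.

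*Step 2: the covariance.* A maximizer $u$ satisfies $q(u-z)\le\theta^\top(H(u)-H(z))$, so $|u-z|=O(|\theta|)$. Hence $J(\theta,z)=\theta^\top H(z)+O(|\theta|^2)$, which shows that $H=H'$.

By Rademacher's theorem, $H$ has a Jacobian $W$ at some point $z$. By (2), $W$ is invertible. At this point,

$$J(\theta,z)=\theta^\top H(z)+\tfrac12\theta^\top W\Gamma W^\top\theta+o(|\theta|^2).$$

The same expansion holds with $\Gamma'$. Thus every $2\times2$ principal block of $W(\Gamma-\Gamma')W^\top$ vanishes, and $\Gamma=\Gamma'$.

*Step 3: deconvolution.* Convolution with $\mathcal N(0,\Gamma)$ is injective on bounded functions, up to null sets. Indeed, if the convolution of $k$ vanishes, then so does the Laplace transform of $ke^{-q}$.

Apply this to the observables $R_j$ and $R_j\arctan X_j$. For almost every $u$, the two models have the same values of

$$\pi_{jj}(G(u))\qquad\text{and}\qquad\pi_{jj}(G(u))\arctan G_j(u).$$

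The first is positive, so $G_j=G'_j$ almost everywhere, and then everywhere by continuity. Therefore $F=F'$.

Finally, the observable $\mathbf 1\{R=r\}$ gives $\pi(r\mid G(u))=\pi'(r\mid G(u))$ for almost every $u$. The Lipschitz bijection $G$ maps null sets to null sets, which finishes the proof. ∎

### B.2 Convergence Analysis of PairShift

Define $O_j(\lambda)\in\mathbb R^K$ by

$$O_j(\lambda)_l=\hat a_{jl}(\lambda)-\lambda_l^\top\hat N_{jl}(\lambda).$$

This is the empirical version of (6), formed with the true rows of $\Lambda$.

**Lemma B.1.** *Suppose (5) holds with matrices for which $\Lambda,\Lambda^{-1},\Psi,M_{jl},M_{jj}^{-1}$ have operator norms bounded by a constant. Suppose the affine estimates satisfy, for all $j,l,\lambda$,*

$$|\hat a_{jl}(\lambda)-a_{jl}(\lambda)|+|\hat g_{jl}(\lambda)-g_{jl}(\lambda)|\le\delta(1+|\lambda|),\qquad |O_j(\lambda_j)|\le\delta. \tag{7}$$

*If $\sqrt K\delta$ is below a sufficiently small constant, then for all $j$,*

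$$|\hat\lambda_j-\lambda_j|+|\hat g_{jj}(\hat\lambda_j)-\Psi\lambda_j|\le C\delta.$$

*Proof.* By (6) and (7), the linear part of $O_j$ differs from $M_{jj}\Lambda^{-\top}$ by a matrix whose rows have norm at most $C\delta$. That matrix has operator norm at most $C\sqrt K\delta$. Hence

$$|O_j(\lambda)-O_j(\lambda_j)|\ge c|\lambda-\lambda_j|. \tag{8}$$

Put $\nu_j(\lambda)=(\sum_l|\hat N_{jl}(\lambda)|^2)^{1/2}$. Since $N_{jl}(\lambda_j)=0$, we have $\nu_j(\lambda_j)\le C\sqrt K\delta$.

Let $C_0=\max(1,\|\Lambda\|)$. We show by induction on $i$ that $\max_l|\theta_l^i-\lambda_l|\le C_0\rho$, where $\rho=2^{-i}$. This holds for $i=0$.

If it holds for $i$, the residual vector in the first sum of $Q_j^i(\lambda)$ is within $C_0\rho\,\nu_j(\lambda)$ of $O_j(\lambda)$. Therefore

$$|O_j(\lambda)|\le2C_0\sqrt{Q_j^i(\lambda)}\quad\text{for all }\lambda,\qquad \sqrt{Q_j^i(\lambda_j)}\le\delta+2C_0\rho\,\nu_j(\lambda_j).$$

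Now use $Q_j^i(\theta_j^{i+1})\le Q_j^i(\lambda_j)$ and (8) to get

$$|\theta_j^{i+1}-\lambda_j|\le C(\delta+\rho\sqrt K\delta)\le C'\rho\sqrt K\delta.$$

The last step uses $\rho\ge1/(2\sqrt K)$ for $i\le T$. When $\sqrt K\delta$ is small, the bound is at most $C_0\rho/2$, which closes the induction.

At $i=T$ we have $\rho\le K^{-1/2}$, so $|\hat\lambda_j-\lambda_j|\le C'\delta$. The remaining bound follows from (5) and (7). ∎

### B.3 Proof of Theorem 3

*Conditioning.* The singular values of $A$, $\Lambda$ and $\Sigma=\operatorname{Cov}(X)$ lie in $[c,C]$. Also $\|\Psi\|\le C$ and $M_{jl}\preceq\Sigma/\kappa$.

A standard normal variable has modulus at most $\kappa/2$ with probability at most $\kappa/2$. Given any event of probability at least $\kappa$, its second moment is therefore at least $\kappa^2/8$. Applying this to the linear functions of $X$ gives $M_{jj}\succeq(\kappa^2/8)\Sigma$.

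*Concentration.* We use two standard facts (Vershynin, 2018, Sections 2.8, 4.2 and 4.4).

- The mean of $n$ independent centered variables with sub-exponential norms at most $\sigma$ exceeds $x$ in modulus with probability at most $2\exp(-cn\min\{x^2/\sigma^2,x/\sigma\})$.
- The unit sphere of $\mathbb R^d$ has a net of at most $9^d$ points on which the norm of any linear form or symmetric quadratic form is attained within a factor of two.

Put $\delta_0=\sqrt{t/n}$ and $V=(X,\eta)$. Let $n_{jl}$ count the records with $R_j=R_l=1$. For a unit vector $u$, the variables $R_jR_l$ and $R_jR_l(u^\top V)^2$ have sub-exponential norm at most $C$. Since $K\le t\le n$, a union bound shows that with probability at least $1-e^{-t}/2$, for all $j,l$,

$$n_{jl}\ge\kappa n/2,\qquad \|(\hat{\mathbb E}_{jl}-\mathbb E_{jl})[VV^\top]\|\le C\delta_0. \tag{9}$$

Because $Z=\Lambda^{-1}(X+\eta)$, this gives the first condition in (7) with $\delta=C\delta_0$.

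For the second condition, substitute $\lambda_l^\top Z=X_l+\eta_l$ to obtain

$$O_j(\lambda_j)_l=\hat{\mathbb E}_{jj}[\eta_jX_l]+(\hat{\mathbb E}_{jj}-\hat{\mathbb E}_{jl})[\eta_j\eta_l].$$

By (4) and (9), the vector of first terms has norm at most $C\delta_0$. The inner product of the vector of second terms with a unit vector $u$ is

$$\sum_{i=1}^n\eta_j^{(i)}\,(w^{(i)})^\top\eta^{(i)},\qquad w_l^{(i)}=u_l\Big(\frac{R_j^{(i)}}{n_{jj}}-\frac{R_j^{(i)}R_l^{(i)}}{n_{jl}}\Big).$$

Condition on missingness patterns for which every $n_{jl}\ge\kappa n/2$. By (4), the $\eta^{(i)}$ remain independent and identically distributed Gaussians. We have $\sum_iw^{(i)}=0$, so the sum has mean zero. We also have $|w^{(i)}|\le2/(\kappa n)$, so each summand has sub-exponential norm at most $C/n$.

The two facts above now bound the vector of second terms by $C\delta_0$ for all $j$, except with probability $e^{-t}/2$. Thus (7) holds with probability at least $1-e^{-t}$.

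*Recovery.* Lemma B.1 applies because $n\ge CKt$. The vector $\Psi\lambda_j=\mathbb E[\eta_jZ]$ is the $j$-th row of $A\Gamma=\Lambda-A$. Hence every row of $\hat\Lambda-\Lambda$ and of $\hat A-A$ has norm at most $C\delta_0$.

Both Frobenius errors are then at most $C\sqrt{Kt/n}$, and $\|\hat A^{-1}\|\le C$. The upper bound follows from

$$\hat B-B=\hat A^{-1}(\hat A-A)A^{-1},\qquad \hat\Gamma-\Gamma=\hat A^{-1}(\hat\Lambda-\Lambda)-(\hat B-B)\Lambda.$$

*Lower bound.* We use Assouad's argument. Let $\Gamma=I$. Join each of the first $\lfloor K/2\rfloor$ variables to each remaining variable by an edge of weight $\pm\omega$, with independent uniform signs and $\omega=1/(4\sqrt n)$. Then $\|B\|\le K\omega/2\le L$ for $n\ge CK^2$.

Each source variable has variance $2$. Flipping one sign therefore gives Kullback–Leibler divergence $4n\omega^2=1/4$ between the laws of the complete sample. By Pinsker's inequality, any estimator gets each sign wrong with probability at least $1/4$.

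It follows that, with probability at least $1/8$, at least one eighth of the signs are wrong. Each wrong sign contributes at least $\omega^2$ to the squared error. ∎

### B.4 Proof of Corollary 4

Put $V=(A\Gamma)^{-1}X$. Let $\phi=R_jR_l\,\psi(X_j,X_l)$, where $\psi$ is a monomial of degree at most two. The Gaussian likelihood ratio gives

$$u_\psi(z):=\mathbb E_z\phi=\mathbb E_0\big[\phi\,e^{z^\top V-z^\top\Gamma^{-1}z/2}\big].$$

Hence $\nabla u_\psi(0)=\mathbb E_0[\phi V]$ and $\nabla^2u_\psi(0)=\mathbb E_0[\phi(VV^\top-\Gamma^{-1})]$.

In the definitions of $a_{jl}$ and $g_{jl}$, make the replacements

$$\mathbb E_{jl}[\psi]\mapsto\frac{u_\psi(0)}{u_1(0)},\qquad \mathbb E_{jl}[\psi Z]\mapsto\frac{\nabla u_\psi(0)}{u_1(0)},\qquad \mathbb E_{jl}[ZZ^\top]\mapsto\frac{\nabla^2u_1(0)}{u_1(0)}.$$

Then (5) holds with $\Lambda=A\Gamma$, with $\Psi=-\Gamma^{-1}$, and with $M_{jl}$ taken in the unperturbed system. The conditioning bounds of Section B.3 still hold. The vector $-\Psi\lambda_j$ is now the $j$-th row of $A$.

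On $|z|\le2$, the variance of $\phi$ and the partial derivatives of $u_\psi$ of order at most three are bounded by $C$. Use the shifts $0$, $h\mathbf e_i$ and $h(\mathbf e_i+\mathbf e_k)$, with $i=k$ allowed and $h\le1$. Forward differences approximate the required derivatives to within $Ch$.

Take $CK^4h^{-6}$ samples at each shift. By Chebyshev's inequality, all $O(K^4)$ sample means are within $h^3$ of their expectations with probability $0.99$. Every entry in the replacements is then accurate to $Ch$, so (7) holds with $\delta=CK^{3/2}h$.

Run Steps 1 and 2 of Algorithm 1 with these estimates, and let $\hat A$ have rows $-\hat g_{jj}(\hat\lambda_j)$. With $h=c\alpha/K^2$, Lemma B.1 gives $\|I-\hat A^{-1}-B\|_F\le CK^2h\le\alpha$. ∎

### B.5 Proof of Proposition 5

We use the classical Hermite correction for Gaussian measurement error (see Stefanski, 1989). Realize $U=Z+\epsilon$ and put $W=(I+\Gamma)^{-1/2}U$. In an eigenbasis of $\Gamma$, the pairs $(Z_i,W_i)$ are independent standard bivariate normals with known correlations $\rho_i\ge(1+b)^{-1/2}$.

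Let $h_\mu$ be the orthonormal Hermite polynomials in this basis. For a polynomial $p=\sum p_\mu h_\mu$, put $p^\sharp=\sum p_\mu\rho^{-\mu}h_\mu$. Mehler's formula and Assumption 1 give

$$\mathbb E[p^\sharp(Z)\mid X,R]=p(W).$$

Let $\mathbf h$ list the $N\le(K+1)^d$ Hermite polynomials of degree at most $d$. Then

$$S_j:=\mathbb E[R_j(\mathbf h\mathbf h^\top)^\sharp(Z)]=\mathbb E[\pi_{jj}(X)\,\mathbf h(W)\mathbf h(W)^\top]\succeq\kappa I,$$

$$s_j:=\mathbb E[R_jX_j\mathbf h^\sharp(Z)]=\mathbb E[\pi_{jj}(X)X_j\mathbf h(W)].$$

So $p_j=(S_j^{-1}s_j)^\top\mathbf h$ is the $\pi_{jj}$-weighted least squares approximation of $X_j$ of degree at most $d$.

By (2), $X_j$ is a $C$-Lipschitz function of $W$. Its Hermite coefficients therefore satisfy $\sum_\mu|\mu|c_\mu^2\le C$, where $|\mu|$ is the total degree. Since $\kappa\le\pi_{jj}\le1$, we get $\mathbb E(X_j-p_j(W))^2\le C/d$. Choose $d=\lceil C'/\alpha^2\rceil$ to make this at most $\alpha^2/4$.

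Gaussian hypercontractivity gives $\|h_\mu\|_{L^4}\le3^{|\mu|/2}$, and (2) gives $\|X_j\|_{L^4}\le C\sqrt K$. Each entry averaged in $S_j$ or $s_j$ thus has variance at most $C^dK$. Also $|s_j|\le C\sqrt K$.

By Chebyshev's inequality, $(2K)^{Cd}$ samples estimate all the vectors $S_j^{-1}s_j$ to within $\alpha/2$, with probability $0.99$. Orthonormality gives the first claim.

For the graph, note that $f_k(X)=G_k(U)-U_k$. For each set $P$ with $|P|\le D$, consider

$$\inf_f\|\hat G_k(U)-U_k-f(\hat G_P(U))\|_{L^2},$$

where $f$ ranges over $1$-Lipschitz functions. Replacing $\hat G$ by $G$ changes this by at most $(1+\sqrt D)\alpha<\beta/2$. It is therefore below $\beta/2$ exactly when $P$ contains all parents of $X_k$. The smallest such $P$ is the parent set. ∎

### B.6 Proof of Theorem 6

Constants in this subsection depend only on $s$. Put $d=s+1$ and $\gamma=1/(4\sqrt d)$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

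#### B.6.1 One reweighting that acts as a shift in every experiment

A *cell* consists of independent standard normal roots $p_1,\dots,p_d$ and an output

$$o=\gamma(p_1+\dots+p_d)+e,$$

where $e$ is independent standard normal noise. On functions of $(p,o)$, let $e$ denote the function $o-\gamma\sum_ip_i$, and define the operators

$$D_i=\partial_{p_i}-p_i,\qquad E_i=D_i+\gamma e.$$

They satisfy

$$\varphi(p_i)D_if=\partial_{p_i}\big(\varphi(p_i)f\big),\qquad \varphi(p_i)\varphi(e)E_if=\partial_{p_i}\big(\varphi(p_i)\varphi(e)f\big). \tag{10}$$

The $D_i$ commute with each other, as do the $E_i$. Moreover, $D_iE_j-E_jD_i=-\gamma^2$ for all $i,j$.

**Lemma B.2.** *The unital real algebra $\mathcal A$ generated by these operators contains $P,P'$ such that*

$$D_1\cdots D_d\,P+E_1\cdots E_d\,P'=1.$$

*Proof.* We use the standard trace argument for the Weyl algebra. The elements $c_i=D_i-D_1=E_i-E_1$ are central in $\mathcal A$. Let $\mathcal C$ be the commutative unital algebra they generate. Then $\mathcal A$ is spanned over $\mathcal C$ by the monomials $D_1^iE_1^j$. Reordering a monomial changes it only by terms of lower total degree.

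Let $\mathcal J$ be the right ideal generated by $\prod_i(D_1+c_i)$ and $\prod_i(E_1+c_i)$. These are monic of degree $d$ in $D_1$ and $E_1$, respectively. By induction on total degree, the right module $\mathcal V=\mathcal A/\mathcal J$ is spanned over $\mathcal C$ by the monomials with $i,j<d$.

Suppose $\mathcal V\ne0$. Since it is finitely generated over $\mathcal C$, some maximal ideal $\mathfrak m$ of $\mathcal C$ has $\mathcal V/\mathcal V\mathfrak m\ne0$. This quotient is a finite-dimensional vector space over the field $\mathcal C/\mathfrak m$, which has characteristic zero.

Right multiplication by $D_1$ and by $E_1$ gives two linear maps on this space whose commutator is a nonzero scalar. That is impossible, because a commutator has trace zero. Hence $1\in\mathcal J$. ∎

A *block* consists of $d$ independent cells. Write $y$ for its $d(d+1)$ variables and $S$ for the sum of its outputs.

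**Lemma B.3.** *There are functions $w_t(y)$, $t\in\mathbb R$, such that under every hard intervention on at most $s$ variables of the block,*

$$\mathbb E[w_t(y)h(S)]=\mathbb E\,h(S+t)-\mathbb E\,h(S) \tag{11}$$

*for all bounded measurable $h$. For $|t|\le1$,*

$$|w_t(y)|\le C|t|(1+|y|)^C\exp(C|t||y|). \tag{12}$$

*Proof.* Put $\Pi=D_1\cdots D_dP=1-E_1\cdots E_dP'$. Let $f(p,o)$ be a finite sum of polynomials times exponentials of linear functions.

Every cell has a root $p_i$ that is not intervened on. Move $D_i$ or $E_i$ to the front of its product and integrate over $p_i$ using (10). This gives

$$\mathbb E[\Pi f\mid o]=\begin{cases}0&\text{if }o\text{ is intervened on},\\ \mathbb E[f\mid o]&\text{otherwise}.\end{cases} \tag{13}$$

Let $\ell_t=\exp(te-t^2/2)$. With a subscript $k$ denoting evaluation in cell $k$, define

$$w_t=\sum_{k=1}^d[\Pi(\ell_t-1)]_k\prod_{k'<k}[1-\Pi1]_{k'}.$$

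Some output is not intervened on, because $s<d$. Let $k^*$ index the first one. The cells are independent given their outputs, so (13) shows that only the term $k=k^*$ survives conditioning on the outputs. Its conditional mean is $\mathbb E[[\ell_t-1]_{k^*}\mid o_{k^*}]$. Weighting by $\ell_t$ adds $t$ to the noise of that output, which proves (11).

The operator $\Pi$ is a fixed differential operator in $p$ with polynomial coefficients. Every $p$-derivative of $\ell_t-1$ of order $k\ge1$ equals $(-\gamma t)^k\ell_t$. For $|t|\le1$ we also have $|\ell_t-1|\le|t|(1+|e|)\exp(|te|)$. These facts give (12). ∎

#### B.6.2 The two models

Take $m$ independent blocks $y_1,\dots,y_m$ with output sums $S_1,\dots,S_m$. Add a root $X_1$ and the sink

$$X_2=\beta X_1+\omega\sum_{i=1}^mS_i+\epsilon_2,\qquad \omega=\frac1{4\sqrt{md}}.$$

This defines the structural equations of $\mathcal M_1$, with $\beta=m^{-C}$. In $\mathcal M_0$ the term $\beta X_1$ is deleted.

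Add $m$ isolated variables, called *keys*, and pad with further isolated variables to reach $K$. The rows of $B$ have disjoint supports and norms at most $1/2$, so $\|B\|\le1/2$.

In $\mathcal M_1$, all indicators are independent fair coins. In $\mathcal M_0$, they are independent given $X$, and they are fair except for the block indicators and $R_2$, which we now define.

*Block indicators.* Add the values of $\Phi$ at the keys, modulo $1$. Use successive binary digits of the result to assign a sign $\sigma_v\in\{\pm1\}$ to each block variable $v$. Set

$$\Pr(R_v=0\mid X)=\tfrac12+\tfrac14\sigma_v.$$

*The indicator $R_2$.* Define

$$\chi_i=\prod_{v\in\text{block }i}(1-R_v),\qquad \hat\chi_i=\prod_{v\in\text{block }i}(\tfrac12+\sigma_v).$$

Thus $\chi_i$ indicates that block $i$ is entirely missing, whereas $\hat\chi_i$ is a function of $X$. For a constant $\delta\in(0,1)$ chosen below, define the multilinear polynomials

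$$\alpha_i(x)=x_i\int_0^\delta\prod_{k\ne i}(1-ux_k)\,du.$$

The product rule gives

$$\sum_i\alpha_i(x)=1-\prod_k(1-\delta x_k). \tag{14}$$

Put $t=\beta X_1/\omega$ and $\Delta=\sum_i\alpha_i(\hat\chi)\,w_t(y_i)$. Let $\bar\Delta$ be $\Delta$ clipped to $[-1/2,1/2]$, and set

$$\Pr(R_2=1\mid X)=(1+\bar\Delta)/2.$$

No indicator depends on its own variable, so properties 1–3 hold. It remains to prove property 4.

#### B.6.3 Comparison of the observed laws

Fix an allowed intervention. Outside an event of probability at most $2e^{-m^2/2}+2^{s-m}$, we have $|X_1|\le m$, and some key is both missing and not intervened on.

Condition on $X_1$, $R_1$, all key indicators, all keys except the first such key, and the padding variables with their indicators. These quantities have the same law in both models. It suffices to bound the conditional total variation uniformly.

The value of $\Phi$ at the remaining key is uniform on $(0,1)$. The signs $\sigma_v$ are therefore independent and fair, and they are independent of the blocks and of $\epsilon_2$. In both models, the block pattern $r$ is then uniform and independent of the block values.

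In $\mathcal M_0$, Bayes' rule gives $\mathbb E[\tfrac12+\sigma_v\mid R_v]=1-R_v$. By conditional independence and multilinearity,

$$\mathbb E[\alpha_i(\hat\chi)\mid r]=\alpha_i(\chi). \tag{15}$$

*Without clipping.* First replace $\bar\Delta$ by $\Delta$, which turns the law of $\mathcal M_0$ into a signed measure. Let $h$ be a $[0,1]$-valued function of the observed record, and fix $r$.

Let $h_?$ be the value of $h$ when $R_2=0$. When $R_2=1$, let $h_0$ and $h_1$ be its values with $X_2$ computed in $\mathcal M_0$ and $\mathcal M_1$, respectively.

The conditional mean of $h$ in $\mathcal M_1$ is $\frac12\mathbb E[h_1+h_?]$. By (15), the corresponding value for the unclipped $\mathcal M_0$ is

$$\tfrac12\mathbb E[h_0+h_?]+\tfrac12\sum_i\alpha_i(\chi)\,\mathbb E[w_t(y_i)(h_0-h_?)].$$

Only entirely missing blocks contribute to the sum. For such a block, $h_?$ does not depend on $y_i$, and $h_0$ depends on $y_i$ only through $S_i$. Adding $t$ to $S_i$ adds $\beta X_1$ to $X_2$. Hence (11) gives

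$$\mathbb E[w_t(y_i)(h_0-h_?)]=\mathbb E[h_1-h_0].$$

If $X_2$ is intervened on, this identity still holds, with both sides zero.

By (14), the two conditional means differ by at most $\prod_k(1-\delta\chi_k)$. Averaging over $r$ bounds the difference by $(1-\delta\mu)^m$, where $\mu=2^{-d(d+1)}$.

*The cost of clipping.* Clipping changes the mean of $h$ by at most $\mathbb E|\Delta-\bar\Delta|$.

The $\hat\chi_i$ are independent, have mean $\mu$, and are bounded in modulus by $M=(3/2)^{d(d+1)}$. Put $c_1=\mu^2/(16M^2)$. By Hoeffding's inequality, for large $m$ the event

$$\mathcal E=\Big\{\sum_i\hat\chi_i\ge M\Big\}$$

fails with probability at most $e^{-2c_1m}$.

Choose $\delta=c_1/M$. For $0\le u\le\delta$ we have $0\le1-u\hat\chi_k\le e^{-u\hat\chi_k}$. Therefore $|\alpha_i(\hat\chi)|\le1$ on $\mathcal E$, and $|\alpha_i(\hat\chi)|\le e^{c_1m}$ always. The variable $W=\sum_i|w_t(y_i)|$ is independent of the signs, so

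$$\mathbb E|\Delta-\bar\Delta|\le\mathbb E[W\mathbf 1\{W>1/2\}]+e^{-c_1m}\,\mathbb EW. \tag{16}$$

Under the intervention, each $y_i$ is Gaussian with mean $O(m)$ and covariance $O(1)$. When $|t|\le1/m$, the bound (12) and Hölder's inequality give $\|w_t(y_i)\|_{L^m}\le|t|m^{C_1}$, for a constant $C_1$ that does not depend on $\beta$.

Since $|t|\le4\sqrt d\,m^{3/2}\beta$, a large enough exponent in $\beta=m^{-C}$ ensures both $|t|\le1/m$ and $\|W\|_{L^m}\le1/4$. Then

$$\mathbb E[W\mathbf 1\{W>1/2\}]\le2^{m-1}\mathbb EW^m\le2^{-m}.$$

Combining this with (16) and the earlier bounds, the total variation is at most

$$2e^{-m^2/2}+2^{s-m}+(1-\delta\mu)^m+2^{-m}+e^{-c_1m}.$$

This is at most $e^{-cm}$ for $m\ge C$. ∎
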